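# Adaptation to the Error Distribution in Isotonic Regression

Claude

*Autonomous unpublished manuscript*

Suppose an isotonic function with values in $[0,1]$ is observed at the $n$ points of a cubic lattice of dimension $\beta$, with independent errors having a common unknown distribution $F$. We compare the maximal $L_1$ risk of an estimator with the minimax risk $R_n(F)$ for known $F$. For $\beta\ge3$, one estimator has risk at most $CR_n(F)+O(n^{-1/\beta})$ for every $F$ with mean zero and finite variance. Here $C$ depends only on $\beta$, and $F$ need not be symmetric or have a density. If $F$ also has an exponential moment and a Hellinger modulus of power type, regular or not, the risk is $(1+o(1))R_n(F)$. For $\beta=2$ and centered errors with an exponential moment, the first bound holds up to a power of $\log n$. For $\beta=1$, every sequence of estimators loses a power of $n$, infinitely often, at some symmetric density with bounded support. Our estimators are not computationally practical.

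*AMS 2020 subject classifications.* Primary 62G08, 62C20; Secondary 62G15.

*Key words and phrases.* Isotonic regression, adaptive estimation, irregular errors, minimax risk.

**1. Introduction.** Let $T=\{1,\dots,N\}^\beta$ carry the coordinatewise ordering $\ll$, let $n=N^\beta$, and let $\mathscr M$ be the set of isotonic functions from $T$ to $[0,1]$. We observe $X_t=m(t)+\varepsilon_t$ for $t\in T$, where $m\in\mathscr M$ and the $\varepsilon_t$ are independent with distribution $F$. Put
$$\|f\|=n^{-1}\sum_t|f(t)|,\qquad \rho_n(\hat m,F)=\sup_{m\in\mathscr M}E\|\hat m-m\|,\qquad R_n(F)=\inf_{\hat m}\rho_n(\hat m,F).$$
The estimator in the infimum may depend on $F$.

Robertson and Wright (1975) used a max–min formula to turn a location statistic into an isotonic estimator, and gave conditions under which it is consistent. Their examples are the mean, the median, the midrange and the trimmed mean. Each suits a different $F$, and the choice falls to a user who does not know $F$. Much depends on it. For $\beta\ge2$, the order of $R_n(F)$ is $n^{-1/(\beta+2)}$ for normal errors, $n^{-1/(\beta+1)}$ for uniform errors and $n^{-1/\beta}$ for errors equal to $\pm\frac14$. We ask whether one estimator can do as well, for each $F$, as the best procedure of any kind designed for that $F$.

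In Section 2 we characterize the order of $R_n(F)+n^{-1/\beta}$ for every $F$ when $\beta\ge2$. For $\beta\ge3$ we attain this order simultaneously for all centered $F$ with finite variance, and we obtain a confidence set with diameter of the same order. For $\beta=2$ we assume an exponential moment and lose a power of $\log n$. In Section 3 we reduce the constant factor to $1+o(1)$ when $\beta\ge3$, under an exponential moment and a further condition which we call tameness. In Section 4 we verify that condition for the usual regular and irregular laws, and show that adaptation to all error laws is impossible when $\beta=1$.

The $L_1$ rate $n^{-1/(\beta+2)}$ under moment conditions is due to Fokianos, Leucht and Neumann (2020) and Deng and Zhang (2020). The closest work on adaptation concerns other models. Stone (1975) attained the efficient variance for the center of an unknown symmetric law with finite Fisher information. Young, Shah and Samworth (2026) adapt local polynomial regression to regular error laws. Irregular errors are treated by Baraud, Birgé and Sart (2017), within prescribed models of densities, and by Kao, Xu and Zhang (2024). Compton and Valiant (2025) and Wang and Gao (2026) obtain adaptive location estimators for symmetric log-concave laws. Compton and Valiant also show that uniform adaptation over symmetric unimodal laws is impossible in the location model.

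Our use of tests between convex sets follows Kraft (1955), Le Cam (1973) and Birgé (1983), and our acceptance regions resemble those of Yatracos (1985). Estimating an $L_1$ norm through polynomials goes back to Lepski, Nemirovski and Spokoiny (1999). The main device here is fact (b) below. Since sums of isotonic functions are isotonic, it converts confusion between two error laws into confusion under a single known law.

**2. Rates.** Unless otherwise stated, $C$ denotes positive constants depending only on $\beta$, and $N$ exceeds such a constant. Estimators may be randomized, since averaging over the randomization does not increase the risk. Let $\|f\|_0=\min_c\|f-c\|$.

We write $d$ for total variation distance. The distance between two sets of laws is the infimum over pairs. If $G$ is a law on $\mathbb R$ and $\pi$ a law on $\mathbb R^k$, then $G*\pi$ is the law of $\theta+e$, where $\theta$ has law $\pi$ and $e$ is an independent sample of size $k$ from $G$. The convolution of $F$ with $N(0,s^2)$ is $F_s$. We use four elementary facts.

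(a) Let $K=\lfloor N/\ell\rfloor$ and cut $\{1,\dots,K\ell\}^\beta$ into $K^\beta$ cubes of side $\ell$. These miss a fraction at most $\beta\ell/N$ of $T$. The oscillations of any $f\in\mathscr M$ on the cubes sum to at most $\beta K^{\beta-1}$, by telescoping along diagonals.

(b) Convolution is commutative and does not increase $d$. Passing through $G'*\pi_1'*\pi_2'$ therefore gives
$$d(G*\pi_1*\pi_2',\,G*\pi_2*\pi_1')\le d(G*\pi_1,G'*\pi_1')+d(G*\pi_2,G'*\pi_2').$$
Likewise $d(G*\pi^{*j},G*\pi'^{*j})\le j\,d(G*\pi,G*\pi')$.

(c) Let $E$ be a normed space, and let $A\subset E\times\mathbb R$ be convex with $a\le\|y\|_E$ for all $(y,a)\in A$. Then some linear functional $\psi$ of norm at most one satisfies $a\le\psi(y)$ on $A$. To see this, separate $A$ from the open cone $\{a>\|y\|_E\}$. Taking $E=L_1$, for convex sets $\mathscr P,\mathscr P'$ of laws with densities there is a *test* $0\le\varphi\le1$ with $\int\varphi\,dP'-\int\varphi\,dP\ge d(\mathscr P,\mathscr P')$ for all $P\in\mathscr P$, $P'\in\mathscr P'$.

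(d) Let $h$ be Hellinger distance, normalized so that $1-h^2$ is the affinity. Then $h^2\le d\le\sqrt2\,h$. Suppose $P,P'$ are laws on a product of $k$ Euclidean spaces, and their conditional laws of each factor, given the preceding ones, are always at Hellinger distance at least $\tau$. Integrating out the factors in turn gives $d(P,P')\ge1-(1-\tau^2)^k$.

For a given $\ell$ and an interval $I$, let $\mathscr C(G,I)$ be the convex set of all $G*\pi$, where $\pi$ is carried by the isotonic functions from $\{1,\dots,\ell\}^\beta$ to $I$. We say that $\ell$ *resolves* $F$ if
$$d\big(\mathscr C(F,[0,z/100]),\ \mathscr C(F,[z,z+z/100])\big)\ge\tfrac12\qquad\text{for all } z\ge\ell/N. \tag{2.1}$$
Let $\ell(F)$ be the least such $\ell<N$, or $N$ if there is none, and put $r_n(F)=\ell(F)/N$.

THEOREM 2.1. *Let $F$ be any law, let $\sigma_0\ge1$ satisfy $P[|\varepsilon|\le\sigma_0]\ge\frac12$, and let $r=r_n(F)$. Then*
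$$r\le C(\sigma_0^2/n)^{1/(\beta+2)},\qquad r\le C\big(R_n(F)+\sigma_0^{2/\beta}/N\big),\qquad R_n(F)\le C(r+r^\beta\log n).$$

Thus $R_n(F)+1/N$ has exactly the order $r_n(F)$ when $\beta\ge2$ and $F$ is fixed.

Given $\ell<N$, the letter $x$ will run through the numbers $2^{-i}$ in $[\ell/N,1]$. Put $v=(2\log(2n^3))^{1/2}$ and $s(x)=x/(2\beta\ell v)$. With probability at least $1-n^{-2}$, a set of $n$ standard normal variables lies in $[-v,v]$.

THEOREM 2.2. *Let $\mathscr F$ be a class of laws. For each $\ell$ and $x$, let $\mathscr G_x$ be a finite set of laws with densities such that every $F_{s(x)}$, $F\in\mathscr F$, is within distance $1/(64\ell^\beta)$ of a member. Put $H(\ell)=\sum_x x\log\operatorname{card}\mathscr G_x$ and $H(N)=0$. There is a closed set $\mathscr S\subset\mathscr M$, constructed from the data, with the following property. For all $m\in\mathscr M$ and $F\in\mathscr F$, with probability at least $1-1/n$, we have $m\in\mathscr S$ and*
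$$\sup_{m'\in\mathscr S}\|m'-m\|_0\le C\big\{r+r^\beta\big(H(\ell(F))+\log n\big)\big\},\qquad r=r_n(F). \tag{2.2}$$
*If $\mathscr F$ has one member, $\|\cdot\|_0$ may be replaced by $\|\cdot\|$.*

Three lemmas precede the proofs.

LEMMA 2.3. *Let $\ell$ resolve $F$, let $0<s\le s(x)$, and let $I$ have length $w$. If $z\ge100(w+x)$, then $d(\mathscr C(F_s,I),\mathscr C(F_s,I+z))\ge3/8$.*

PROOF. The function $i\mapsto x(i_1+\dots+i_\beta-\beta+\frac12)/(\beta\ell)$ increases by $x/(\beta\ell)$ at each step. Except with probability $1/16$, the $\ell^\beta$ normal variables are at most $x/(2\beta\ell)$ in absolute value. Adding them to this function then gives an isotonic function with values in $[0,x]$. So, after one fixed translation, each member of $\mathscr C(F_s,I)$ is within $1/16$ of a member of $\mathscr C(F,I+[0,x])$. The same holds for $I+z$. Apply (2.1). ∎

The next lemma says that another law can imitate $F$ at essentially one offset only.

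LEMMA 2.4. *Let $\ell$ resolve $F$, let $F'$ be any law, and for integers $j$ put*
$$\Delta_x(j)=d\big(\mathscr C(F_{s(x)},[0,2x]),\ \mathscr C(F'_{s(x)},[jx,(j+2)x])\big).$$
*There is $c\in[-1,1]$, not depending on $x$, such that $\Delta_x(j)\ge3/16$ whenever $|jx|\le1$ and $|jx-c|\ge501x$. If $F'=F$ we may take $c=0$.*

PROOF. By (b), $\Delta_x(j)+\Delta_x(j')$ is at least the distance between $\mathscr C(F_{s(x)},jx+[0,4x])$ and $\mathscr C(F_{s(x)},j'x+[0,4x])$. By Lemma 2.3 this is at least $3/8$ when $|j-j'|\ge500$.

If every $\Delta_x(j)\ge3/16$, there is nothing to prove. Otherwise take the least $x_1$ for which some $\Delta_{x_1}(j_1)<3/16$, and set $c=j_1x_1$. When $F'=F$, take $j_1=0$. For $x\ge x_1$ let $j'=\lfloor c/x\rfloor$. Then $[c,c+2x_1]\subset[j'x,(j'+2)x]$, and further smoothing does not increase $d$. Hence $\Delta_x(j')<3/16$, and so $\Delta_x(j)\ge3/16$ for $|j-j'|\ge500$. Finally, moving $c$ to the nearest point of $[-1,1]$ does not increase $|jx-c|$ when $|jx|\le1$. ∎

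Fix $\ell$ and $x$, and index the cubes in (a) by $b\in\{1,\dots,K\}^\beta$. Let $Y_b$ consist of the observations in cube $b$, with independent $N(0,s(x)^2)$ variables added. For $m\in\mathscr M$, let $m_b$ be its value at the lowest corner of the cube, and let $k_b=\lfloor m_b/x\rfloor$. Define $k'_b$ from $m'\in\mathscr M$ in the same way.

For $G,G'\in\mathscr G_x$ and integers $k,k'$, choose by (c) a test $\varphi_{k,k'}$ between $\mathscr C(G,[kx,(k+2)x])$ and $\mathscr C(G',[k'x,(k'+2)x])$. Let $\Phi_x$ consist of these arrays $\varphi$, one for each pair $G,G'$, together with their transposes. Put $\kappa=600$. For $\varphi\in\Phi_x$ and an integer $q$ with $|q|\le N+1$, define
$$j_b=k'_b-k_b-q,\qquad S=\sum_{b:\ \kappa\le|j_b|\le4\kappa}\varphi_{k_b,k'_b}(Y_b).$$

LEMMA 2.5. *There are numbers $a_x(m)\ge0$, depending only on the array $(k_b)$, such that $\sum_xx\,a_x(m)\le CK^{\beta-1}$ and the following holds. Under $(m,F)$, with probability at least $1-1/n$, for all $\ell,x,\varphi,q$ and $m'$,*
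$$|S-ES|\le\tfrac1{400}\operatorname{card}\{b:|j_b|\ge\kappa-1\}+C\big(a_x(m)+\log\operatorname{card}\mathscr G_x+\log n\big). \tag{2.3}$$

PROOF. Divide the cubes into $K^{\beta-1}$ lines parallel to the first axis. Divide each line into the maximal nonempty intervals $J$ on which $k_b$ is constant. If $k_b=i$ on $J$, let $J^\pm$ be the possibly empty interval of that line on which $k_b=i\pm1$. Put $\epsilon=1/(12800\kappa)$ and
$$a_x(m)=\sum_J\big(e^{-2\epsilon^2|J^+|}+e^{-2\epsilon^2|J^-|}\big).$$

On one line write the corner values as $m_1\le\dots\le m_K$, and set $m_i=2$ for $i>K$. If $J$ ends at $b$ and $|J^+|=i$, then $m_{b+i+1}-m_b\ge x$. So the terms with $J^+$ on this line contribute to $\sum_x x\,a_x(m)$ at most
$$\sum_{i\ge0}e^{-2\epsilon^2i}\sum_{b=1}^K2(m_{b+i+1}-m_b)\le\sum_{i\ge0}4(i+1)e^{-2\epsilon^2i}\le C.$$
The terms with $J^-$ are bounded in the same way.

Now fix $\ell,x,\varphi,q$ and an integer $j\in[\kappa,4\kappa]$. Let $\xi_b$ be $\varphi_{k_b,k_b+q+j}(Y_b)$ minus its expectation. Put
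$$Z_J=\max_I\Big(\Big|\sum_{b\in I}\xi_b\Big|-\epsilon|I|-\epsilon|J^+|\Big)_+,$$
where $I$ runs through the terminal segments of $J$. As $I$ grows, $\exp(\pm2\epsilon\sum_I\xi_b-2\epsilon^2|I|)$ is a supermartingale. Hence $P[Z_J>y]\le2\exp(-2\epsilon y-2\epsilon^2|J^+|)$, and $Ee^{\epsilon Z_J}\le1+2e^{-2\epsilon^2|J^+|}$. The $Z_J$ are independent, so
$$P\Big[\epsilon\sum_JZ_J>2a_x(m)+u\Big]\le e^{-u}. \tag{2.4}$$

Let $m'$ be arbitrary and put $V=\{b:|j_b|\ge\kappa-1\}$. Since $j_b$ is nondecreasing on $J$, the set $\{b\in J:j_b=j\}$ is the difference of two terminal segments contained in $V$. If it is nonempty, then $j_b\ge j-1$ on $J^+$, so $J^+\subset V$. Consequently
$$\Big|\sum_{b:\ j_b=j}\xi_b\Big|\le2\sum_JZ_J+4\epsilon|V|.$$
For negative $j$ use initial segments and $J^-$. Sum over the at most $8\kappa$ values of $j$. Then apply (2.4) with $u=2\log\operatorname{card}\mathscr G_x+C\log n$ and a union bound over $\ell,x,\varphi,q,j$. ∎

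PROOF OF THEOREM 2.2. Call a pair in $\mathscr M\times\mathscr F$ *accepted* if the data satisfy all its inequalities (2.3), with 1 added to the right sides. A pair enters these inequalities only through its arrays $(k_b)$, which have finitely many possible values, and a finite vector of expectations. Fix a countable list of pairs which, for each value of the arrays, is dense with respect to the regression function and this vector. Let $\mathscr S$ be the closure of the regression functions of the accepted pairs in the list. Its diameter and its first listed member are measurable. On the event of Lemma 2.5, the true pair $(m,F)$ is accepted and $m\in\mathscr S$.

Let $(m',F')$ also be accepted. We may assume $\ell=\ell(F)<N$. Take $c$ from Lemma 2.4. For each $x$, let $q$ be an integer nearest to $c/x$, and let $\varphi$ correspond to the members of $\mathscr G_x$ approximating $F_{s(x)}$ and $F'_{s(x)}$. The statistic $S$ occurs in the inequalities of both pairs, as one sees by transposing $\varphi$ and changing the sign of $q$.

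Suppose cube $b$ occurs in $S$, and $m$ and $m'$ both oscillate by at most $x$ on it. The expectation of its term under $(m',F')$ then exceeds that under $(m,F)$ by at least $3/16-4/64=1/8$. Let $n_x$ be the number of terms in $S$, and $o_x$ the number of cubes on which one of the two oscillations exceeds $x$. Acceptance of both pairs gives
$$\frac{n_x}8-2o_x\le\frac{\operatorname{card}\{b:|j_b|\ge\kappa-1\}}{200}+C\big(a_x(m)+a_x(m')+\log\operatorname{card}\mathscr G_x+\log n\big). \tag{2.5}$$

Put $e_b=|m'_b-m_b-c|$. Then $|j_b|$ is within 2 of $e_b/x$. So $n_x$ counts every $b$ with $\frac32\kappa x\le e_b<3\kappa x$, while $|j_b|\ge\kappa-1$ implies $e_b\ge\kappa x/2$. It follows that
$$\sum_xx\,n_x\ge\sum_b\Big(\frac{e_b}{3\kappa}-2r\Big),\qquad\sum_xx\operatorname{card}\{b:|j_b|\ge\kappa-1\}\le\frac4\kappa\sum_be_b.$$
By (a), $\sum_xx\,o_x\le CK^{\beta-1}$. Multiply (2.5) by $x$ and sum. Since $1/24>1/50$,
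$$\sum_be_b\le C\big(K^\beta r+K^{\beta-1}+H(\ell)+\log n\big).$$
By (a), $\|m'-m-c\|$ is at most the right side of (2.2). If $\mathscr F=\{F\}$, then $c=0$. ∎

PROOF OF THEOREM 2.1. The third inequality follows from Theorem 2.2 with $\mathscr F=\{F\}$.

For the first, subtract $z/100$ from the observations in a cube, clip them to $[-\sigma_0,\sigma_0+1]$, and average. The expectations under the two sets in (2.1) are separated by $\frac12\min(0.99z,1)$. By Chebyshev's inequality, the inequality in (2.1) holds whenever
$$\ell^\beta\min(z,1)^2\ge C\sigma_0^2. \tag{2.6}$$
This gives the first assertion.

For the second, let $\ell=\ell(F)-1$. We may assume that $\ell^\beta$ exceeds a large multiple of $\sigma_0^2$. By (2.6), condition (2.1) then fails at some $z\in[\ell/N,\frac12]$. Let $\pi_0,\pi_1$ witness the failure.

Include the incomplete cubes in the partition (a), and call $b_1+\dots+b_\beta$ the level of cube $b$. The integer $p=\lfloor1/(2z)\rfloor$ satisfies $1/(4z)\le p\le K$. Choose $p$ levels which together contain at least $pK^{\beta-1}/\beta$ complete cubes. On these cubes draw functions $\theta_b$ independently from $(\pi_0+\pi_1)/2$, and elsewhere put $\theta_b=0$. On cube $b$ let
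$$m=\theta_b+2z\operatorname{card}\{\text{chosen levels below the level of }b\}.$$
Then $m\in\mathscr M$. Since $d(F*\pi_0,F*\pi_1)<\frac12$, any estimator errs by at least $0.49z$ with probability at least $\frac14$ at each point of a chosen cube. Hence $R_n(F)\ge zpK^{\beta-1}\ell^\beta/(9\beta n)\ge\ell/(CN)$. ∎

To apply Theorem 2.2 we need an entropy bound of the kind given by Ghosal and van der Vaart (2001).

LEMMA 2.6. *Let $0<\tau<1$. The laws $F_s$ for which $P[|\varepsilon|>A]\le\tau/8$ can be divided into at most $\exp\{C(1+A/s)\log^2(2/\tau)\}$ sets of diameter at most $\tau$.*

PROOF. Rescale so that $s=1$. Cut $[-A,A]$ into intervals of length at most one. On each, expand the normal density $\phi(y-a)$ in $a$ about the midpoint, keeping $p=\lceil\log_2(8/\tau)\rceil$ terms. Since $\int|\phi^{(p)}|\le(p!)^{1/2}$, the remainder has $L_1$ norm at most $2^{-p}$. Thus the density of $F_s$ is within $\tau/4$ in $L_1$ of the ball of radius 2 in a fixed space of dimension at most $p(2A+1)$. Cover this ball by balls of radius $\tau/4$, using the volume bound. ∎

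Let $\mathscr E_n$ be the class of laws with mean zero and $E\exp(|\varepsilon|/\log n)\le2$. Any centered law with an exponential moment belongs to $\mathscr E_n$ for large $n$.

COROLLARY 2.7. (i) *Let $\beta\ge3$. There is a closed set $\mathscr S\subset\mathscr M$, constructed from the data, such that for every $m\in\mathscr M$ and every $F$ with mean zero and variance $\sigma^2\le\log n$,*
$$P\big[m\in\mathscr S\text{ and }\operatorname{diam}\mathscr S\le Cr_n(F)\big]\ge1-(1+\sigma^2)/N.$$
*Consequently one isotonic estimator satisfies, for all such $F$,*
$$\rho_n(\hat m_n,F)\le C\big\{R_n(F)+(1+\sigma^2)n^{-1/\beta}\big\}. \tag{2.7}$$

(ii) *Let $\beta=2$. One isotonic estimator satisfies $\rho_n(\hat m_n,F)\le(\log n)^C\{R_n(F)+n^{-1/2}\}$ for all $F\in\mathscr E_n$.*

PROOF. In both cases Theorem 2.1 gives $\ell=\ell(F)\le(\log n)^CN^{2/(\beta+2)}$.

In (i), Lemma 2.6 applies with $A=C(\ell^\beta\log n)^{1/2}$, so $H(\ell)\le\ell^{1+\beta/2}(\log n)^C$. Hence
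$$r^{\beta-1}(H(\ell)+\log n)\le(\log n)^CN^{3\beta/(\beta+2)+1-\beta}\to0.$$
Retain only those listed functions whose average over $T$ is within $2/N$ of the average of the $X_t$. The average error exceeds $1/N$ in absolute value with probability at most $\sigma^2/N$. Now use $\|f\|\le2\|f\|_0+|n^{-1}\sum_tf(t)|$. Take the first retained function as $\hat m_n$, or 0 if there is none. Theorem 2.1 gives (2.7).

In (ii) take $A=C\log^2n$. Then $rH(\ell)\le(\log n)^C\ell^2/N\le(\log n)^C$. Proceed as before, with tolerance $2\log^2n/N$ for the average and Bernstein's inequality in place of Chebyshev's. ∎

We remark that for $\beta\ge4$ a first moment suffices to estimate $m$ up to an additive constant. If $E|\varepsilon|\le\log n$, take $A=C\ell^\beta\log n$. The right side of (2.2) is then at most $Cr_n(F)$, because $2(1+\beta)<\beta(\beta-1)$. The question of strong consistency under a first moment, raised by Robertson and Wright (1975), was treated by Wright (1979).

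**3. Efficiency.** In this section $\beta\ge3$. Put
$$\lambda=2\lceil\log n\rceil,\quad\eta=1/\lambda,\quad s=\eta/(2\beta Nv),\quad p=\lceil(\log n)^{3/4}\rceil,\quad\Lambda=\exp\{(\log n)^{1/5}\}.$$
Thus $\Lambda$ eventually exceeds every power of $\log n$, while $\Lambda^p=n^{o(1)}$. We write $\zeta_n$ for quantities of the form $(\log n)^C/N$.

Let $\ell=\ell(F)$ and $k_0=\lfloor\Lambda\ell^\beta\rfloor$. We call $F$ *tame* (at $n$) if $d(F*\pi,F*\pi')\ge\frac12$ whenever $z\ge\Lambda\ell/N$, $\pi$ is carried by $[0,z/\Lambda]^{k_0}$, and $\pi'$ is carried by $[z,z+z/\Lambda]^{k_0}$. This is (2.1) without the order restriction on the perturbations, but with a factor $\Lambda$ to spare in each parameter. Sufficient conditions are given in Examples 4.1 and 4.2.

THEOREM 3.1. *For $\beta\ge3$ there is an isotonic estimator $\tilde m_n$ such that, for every tame $F\in\mathscr E_n$,*
$$\rho_n(\tilde m_n,F)\le\big(1+C(\log n)^{-1/24}\big)R_n(F)+(\log n)^Cn^{-1/\beta}. \tag{3.1}$$

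We shall compute a nearly minimax estimator for each law in a net, and compare their losses on a reserved sublattice. Let $T_1$ be the set of points whose first coordinate is divisible by $\lambda$. The reserved set $T_0\subset T_1$ consists of the points all of whose coordinates are divisible by $\lambda$. By Theorem 2.1, every $F\in\mathscr E_n$ satisfies
$$r_n(F)\le CR_n(F)+\zeta_n,\qquad r_n(F)\le(\log n)^CN^{-\beta/(\beta+2)}. \tag{3.2}$$

LEMMA 3.2. *For $F\in\mathscr E_n$ there is an estimator with values in $\mathscr M$, using no observation in $T_0$, whose maximal risk under errors $F_s$ is at most $(1+C\eta^{1/3})R_n(F)+\zeta_n$.*

PROOF. Let $R'$ be the minimax risk under $F$ for isotonic functions with values in a given interval of length $2\eta$. We first show that $R'\le C\eta^{1/3}r_n(F)$. Let $\ell=\ell(F)$. By (b) with $j=\lambda$, the distance in (2.1) is at least $\eta/2$ for all $z\ge\eta\ell/N$. By (d) it is at least $\frac12$ on cubes of side $\ell'=\ell\lceil C\eta^{-2/\beta}\rceil$. So $\ell'$ resolves the law of $\varepsilon/(2\eta)$. Theorem 2.1 and (3.2) give $R'\le C\eta\ell'/N$, as required.

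Add $\eta(t_1+\dots+t_\beta-\beta+\frac12)/(\beta N)$ to the observation at $t$, and condition on the normal parts of the errors. As in Lemma 2.3, except with probability $n^{-2}$, we are then observing an isotonic function $m^*$ with values in $[0,1+\eta]$, with errors $F$. It differs from $m$ plus the known drift by at most $1/N$.

Let $L=\lceil\log^3n\rceil$. In every cube of side $L$, average the observations in $T_1\setminus T_0$. By Bernstein's inequality, all these averages are within $\eta/2$ of their expectations, except with probability $1/n$. Let $U'$ be the set of points lying above every point of some cube whose average is at least $1-\eta/2$. Let $U$ be the set of $t$ such that $t+(L,\dots,L)$ is in $U'$ or outside $T$. Both are upper layers, and $U'\subset U$. On the event just described, $m^*\ge1-\eta$ on $U'$ and $m^*\le1$ off $U$. Moreover $U\setminus U'$ has at most $L$ points on each diagonal.

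Consider two isotonic functions. The first equals $m^*$ off $U$ and 1 on $U$. The second equals $m^*$ on $U'$ and $1-\eta$ off $U'$. Their values lie in $[0,1]$ and $[1-\eta,1+\eta]$, respectively. Since $U$ and $U'$ depend only on observations in $T_1$, we can produce a sample on $T\setminus T_1$ for each function, simulating fresh errors from $F$ where needed.

The set $T\setminus T_1$ is a product of chains. Restore its first side to length $N$ by appending simulated hyperplanes on which the function takes its largest permitted value. Apply nearly minimax estimators to the two samples. Use the first off $U$, the second on $U'$, and the value 1 on $U\setminus U'$. The expected total error on $T\setminus T_1$, divided by $n$, is at most $R_n(F)+R'+\zeta_n$.

Sort the estimate along each axis in turn. This makes it isotonic without increasing its $L_1$ distance from an isotonic function (Chernozhukov, Fernández-Val and Galichon (2009)). Extend it to each hyperplane of $T_1$ by copying the preceding one. Comparing with each of the $\lambda-1$ preceding hyperplanes and telescoping, we see that the total error on $T_1$ is at most $1/(\lambda-1)$ times that off $T_1$, plus $4N^{\beta-1}$. Finally subtract the drift, clip to $[0,1]$, sort again, and use (3.2). ∎

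LEMMA 3.3. *Let $F\in\mathscr E_n$ be known and let the errors have law $F_s$. From the observations outside $T_0$ one can construct $m^-,m^+\in\mathscr M$ such that, with probability at least $1-1/n$,*
$$m^-\le m\le m^+\quad\text{and}\quad\|m^+-m^-\|\le C(\log n)^{1/3}r_n(F).$$

PROOF. Let $\ell=\ell(F)$ and use the partition (a) with side $L=2\ell\lceil(C\log n)^{1/\beta}\rceil$. Each cube contains at least $C\log n$ disjoint copies of $\{1,\dots,\ell\}^\beta$ made of points with odd coordinates. Let $k,k'\in[0,1/x]$ be integers with $|k-k'|\ge300$. By Lemma 2.3, (c) and Hoeffding's inequality, we can decide between the hypotheses that $m$ maps the cube into $[kx,(k+2)x]$ and into $[k'x,(k'+2)x]$, with error probabilities at most $n^{-5}$. Make all these decisions.

Call $m'\in\mathscr M$ admissible if it satisfies no rejected hypothesis. Let $m^-$ and $m^+$ be the pointwise infimum and supremum of the admissible functions, or 0 if there are none. With probability at least $1-1/n$, $m$ is admissible.

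Suppose $m$ and $m'$ are admissible. Let $b+1$ denote the next cube on the diagonal, with both corner values set equal to 1 beyond the last cube. Put $e_b=m'_b-m_b$, $D_b=m_{b+1}-m_b$ and $D'_b=m'_{b+1}-m'_b$. Taking the least $x\ge\max(D_b,D'_b,\ell/N)$ gives $e_b\le302x$. Hence
$$e_b\le604(D_b+D'_b+\ell/N)=604(2D_b+e_{b+1}-e_b+\ell/N).$$
Iteration along the diagonal yields
$$e_b\le\sum_{i\ge0}(604/605)^{i+1}(2D_{b+i}+\ell/N).$$
This bound does not depend on $m'$, and its average over $b$ is at most $CL/N$. On cube $b$ we have $m'-m\le e_{b+1}+D_b$. Therefore $\|m^+-m\|\le CL/N$. Reversing the order gives the same bound for $m^-$. ∎

Below, a bar denotes the average of the coordinates of a vector.

LEMMA 3.4. *Let $F\in\mathscr E_n$ be tame, let $\ell=\ell(F)$, $G=F_s$ and $k\ge\ell^\beta/\Lambda$. Let $W$ be an interval of length $w\ge\ell/N$, and let $g$ have Lipschitz constant one. There is a function $Q$ on $\mathbb R^{pk}$, with oscillation at most $w\Lambda^{7p}$, such that under errors $G$*
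$$|EQ(\theta+e)-g(\bar\theta)|\le3w/\sqrt p\qquad\text{for all }\theta\in W^{pk}.$$

PROOF. Let $\pi,\pi'$ be laws on $W^k$, under which $\bar\theta$ has means $\mu,\mu'$. We claim that
$$\mu-\mu'-w/p\le w\Lambda^6\,d(G*\pi,G*\pi'). \tag{3.3}$$
We may suppose $\mu-\mu'>w/p$. Permuting the coordinates at random does not increase $d$, so we may also suppose that every coordinate has mean $\mu$ under $\pi$ and mean $\mu'$ under $\pi'$.

Let $j=\lceil\Lambda^3\rceil$. Take $\lceil k_0/k\rceil\le\Lambda^2+1$ independent copies of $G*\pi^{*j}$ and keep $k_0$ coordinates. Do the same with $\pi'$. Regard the normal errors as part of the perturbations. By Hoeffding's inequality, except with probability $1/16$ in each case, all coordinates of the perturbation are within $Cw(j\log n)^{1/2}$ of $j\mu$, respectively $j\mu'$.

Now $z=j(\mu-\mu')\ge jw/p$ exceeds both $\Lambda\ell/N$ and $2\Lambda Cw(j\log n)^{1/2}$. By tameness, the two laws are at distance at least $3/8$. By (b), their distance is at most $(\Lambda^2+1)j\,d(G*\pi,G*\pi')$. So $d(G*\pi,G*\pi')\ge\Lambda^{-6}$, and (3.3) follows because $\mu-\mu'\le w$.

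By (c) and (3.3) there is a function $q$ on $\mathbb R^k$ with $|q|\le w\Lambda^6$ such that $Eq(\theta+e)-\bar\theta$ oscillates by at most $w/p$ over $W^k$. Adding a constant to $q$, we make this bias at most $w/p$ in absolute value.

Let $[y_0,y_0+3w]$ be concentric with $W$. Divide the $pk$ coordinates into $p$ groups of size $k$, and let $q_i$ be the value of $(q-y_0)/(3w)$ on group $i$. The $q_i$ are independent and $Eq_i\in[0,1]$. Define
$$Q=\sum_{A\subset\{1,\dots,p\}}g\big(y_0+3w|A|/p\big)\prod_{i\in A}q_i\prod_{i\notin A}(1-q_i).$$
Then $EQ=Eg(y_0+3wB/p)$, where $B$ is a sum of independent Bernoulli variables with means $Eq_i$. The argument of $g$ has mean within $w/p$ of $\bar\theta$ and standard deviation at most $3w/(2\sqrt p)$. This bounds the bias. Finally, $|Q-g(y_0)|\le3w(3\Lambda^6)^p$. ∎

The next lemma gives one statistic that is useful under either of two error laws.

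LEMMA 3.5. *In the setting of Lemma 3.4, let $G'$ be any law with a density and mean zero. There is a function $\psi(y)=\varphi(y)+\alpha\bar y+\mathrm{const}$ on $\mathbb R^{pk}$, with $|\varphi|\le w\Lambda^{8p}$ and $|\alpha|\le1$, such that for all $\theta\in W^{pk}$,*
$$E_G\,\psi(\theta+e)\ge g(\bar\theta)-13w/\sqrt p,\qquad E_{G'}\,\psi(\theta+e)\le g(\bar\theta).$$

PROOF. Let $\pi,\pi'$ be laws on $W^{pk}$, under which $\bar\theta$ has means $\mu,\mu'$. Put $\tau=d(G*\pi,G'*\pi')$. Let $\pi_0,\pi_0'$ be the products of their marginals on the $p$ groups. Then $d(G*\pi_0,G'*\pi'_0)\le p\tau$, and (b) gives
$$d(G*\pi*\pi_0',\ G*\pi_0*\pi')\le(p+1)\tau.$$
Both of these laws have errors $G$. Apply Lemma 3.4 to the interval $W+W$ and the function $g(\cdot-\mu')$. Under $\pi_0$ and $\pi'_0$ the standard deviation of $\bar\theta$ is at most $w/(2\sqrt p)$. Therefore
$$|E_\pi g(\bar\theta)-E_{\pi'}g(\bar\theta+\mu-\mu')|\le13w/\sqrt p+w\Lambda^{8p}\tau,$$
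and so
$$E_\pi g(\bar\theta)-E_{\pi'}g(\bar\theta)-13w/\sqrt p\le w\Lambda^{8p}\tau+|\mu-\mu'|.$$

Apply (c) in $L_1\times\mathbb R$ with the sum norm. Since the errors have mean zero, we obtain $\psi=\varphi+\alpha\bar y$ such that for all $\theta,\theta'\in W^{pk}$,
$$g(\bar\theta)-g(\bar\theta')-13w/\sqrt p\le E_G\psi(\theta+e)-E_{G'}\psi(\theta'+e).$$
Add a constant to make the supremum of $E_{G'}\psi(\theta'+e)-g(\bar\theta')$ equal to zero. ∎

PROOF OF THEOREM 3.1. Add independent $N(0,s^2)$ variables to all observations. By Lemma 2.6, the laws $F_s$ with $F\in\mathscr E_n$ tame can be divided into at most $\exp\{N(\log n)^C\}$ sets of diameter at most $n^{-2}$. From each set choose a member $G=F^*_s$ with $r_n(F^*)$ least, and put $r_G=r_n(F^*)$. Let $G_0$ represent the set containing the true $F_s$, so that $r_{G_0}\le r_n(F)$. At a cost of $1/n$ in risk, we may assume that the errors have law $G_0$.

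For each $G$, let $\delta_G\in\mathscr M$ be within $1/n$ of minimax under $G$ among estimators that ignore $T_0$. Construct the band $m_G^\pm$ of Lemma 3.3. If it satisfies the width bound of that lemma, clip $\delta_G$ into it. Otherwise set $m_G^\pm=\delta_G$. Write $\mathscr L(G)=\|\delta_G-m\|$. By Lemmas 3.2 and 3.3,
$$E\mathscr L(G_0)\le(1+C\eta^{1/3})R_n(F)+\zeta_n. \tag{3.4}$$
Condition on everything used so far, and suppose the conclusion of Lemma 3.3 holds for $G_0$. The observations in $T_0$ are still independent with errors $G_0$.

For an ordered pair $(G,G')$, put $\ell_1=p\lceil Nr_G/(p\lambda^2)\rceil$ and use the partition (a) with side $\lambda\ell_1$. Each cube contains $pk$ points of $T_0$, where $k=\ell_1^\beta/p\ge(Nr_G)^\beta/\Lambda$. Let $W_b$ be the smallest interval containing the values of $m_G^\pm$ and $m_{G'}^\pm$ on cube $b$, lengthened by $r_G$. Its length $w_b$ is at most 2. By (a), the average length satisfies
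$$\bar w\le C\big\{\|\delta_G-\delta_{G'}\|+(\log n)^{1/3}(r_G+r_{G'})\big\}+\zeta_n.$$

Apply Lemma 3.5 to each cube, with $g(y)$ the distance from $y$ to the value of $\delta_{G'}$ at the lowest corner. Let $U(G,G')$ be the average of the resulting statistics. By (a), the average of the targets $g(\bar\theta)$ is within $Cr_G/\lambda+\zeta_n$ of $\mathscr L(G')$.

We next bound the random error for all pairs at once. There is $u\le N(\log n)^C$ such that $e^{-u}$ times the number of pairs is at most $n^{-2}$. The number $K^\beta$ of cubes is at least $r_G^{-\beta}(\log n)^{-C}$. By Hoeffding's inequality, except with probability $2e^{-u}$, the bounded part of $U(G,G')$ differs from its expectation by at most
$$C\Lambda^{8p}(u\bar w/K^\beta)^{1/2}\le\bar w/\sqrt p+n^{o(1)}Nr_G^\beta\le\bar w/\sqrt p+N^{-1/6}r_G.$$
The last step uses (3.2) and $\beta(\beta-1)/(\beta+2)\ge6/5$. By Bernstein's inequality, with the same exceptional probability, the linear part deviates by at most $(\log n)^C(u/n)^{1/2}\le\zeta_n$.

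Put $\gamma=C(\log n)^{-1/24}$ and
$$\Delta(G,G')=\gamma\big(\|\delta_G-\delta_{G'}\|+r_G+r_{G'}\big)+\zeta_n,$$
with sufficiently large constants. With probability at least $1-1/n$ we have, for every $G$,
$$U(G_0,G)\ge\mathscr L(G)-\Delta(G_0,G),\qquad U(G,G_0)\le\mathscr L(G_0)+\Delta(G,G_0).$$

Let $\hat G$ minimize over $G'$ the score
$$\max_G\{U(G,G')-\Delta(G,G')\}+2\gamma r_{G'},$$
and put $\tilde m_n=\delta_{\hat G}$. Comparing the scores of $\hat G$ and $G_0$ gives
$$\mathscr L(\hat G)-2\Delta(G_0,\hat G)+2\gamma r_{\hat G}\le\mathscr L(G_0)+2\gamma r_{G_0}.$$
By the triangle inequality,
$$(1-2\gamma)\mathscr L(\hat G)\le(1+2\gamma)\mathscr L(G_0)+4\gamma r_n(F)+\zeta_n.$$
Take expectations and use (3.2) and (3.4). ∎

COROLLARY 3.6. *For $\beta\ge3$ there is one isotonic estimator $\hat m_n$ which satisfies (2.7) for every $F$ with mean zero and variance $\sigma^2\le\log n$, and which also satisfies (3.1) if, in addition, $F$ is tame and belongs to $\mathscr E_n$.*

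PROOF. Take $\mathscr S$ from Corollary 2.7. Use $\tilde m_n$ if $\mathscr S$ is empty or if the distance from $\tilde m_n$ to $\mathscr S$ is at most $\operatorname{diam}\mathscr S$. Otherwise use the first listed member of $\mathscr S$. When $m\in\mathscr S$, the loss is at most $\min(2\operatorname{diam}\mathscr S,\|\tilde m_n-m\|)$. ∎

**4. Examples.** In this section constants may depend on the fixed laws under discussion.

EXAMPLE 4.1. Let $M_k$ be a statistic of $k$ observations which is translation equivariant and nondecreasing in each argument, as in Robertson and Wright (1975). Suppose that for $k=\ell^\beta$ and some number $a_k$,
$$P\big[|M_k(\varepsilon_1,\dots,\varepsilon_k)-a_k|<0.49\,\ell/N\big]\ge\tfrac34. \tag{4.1}$$
Comparing $M_k$ with $a_k+z/2$ shows that $\ell$ resolves $F$. So if any such statistic satisfies $M_k-a_k=O_P(k^{-1/\alpha})$, then $r_n(F)=O(n^{-1/(\beta+\alpha)})$. For $\beta\ge3$ and centered errors with finite variance, $\hat m_n$ attains this rate without being told which statistic to use.

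The comparison did not require the perturbations to be isotonic. Hence $F$ is tame for large $n$ whenever (4.1) holds with $\ell\le(\log n)^C\ell(F)$.

EXAMPLE 4.2. Let $h(z)$ be the Hellinger distance between $F$ and its translate by $z$. Say that this modulus is of *power type* if, for some $\alpha\in(0,2]$ and $z_0<1$,
$$z^\alpha(\log1/z)^{-C}\le h^2(z)\le z^\alpha(\log1/z)^C\qquad\text{for }0<z\le z_0.$$
This holds with $\alpha=2$ for every law with finite Fisher information. It holds with $\alpha=1$ for a uniform law and its mixtures with a normal law. It also holds for gamma laws with shape $\alpha\le2$.

Let $\beta\ge3$, and let $F$ have mean zero, an exponential moment and a modulus of power type. We show that the estimator of Corollary 3.6 satisfies
$$\rho_n(\hat m_n,F)/R_n(F)\to1. \tag{4.2}$$

Put $\ell=\ell(F)$. Constant perturbations in (2.1) give $\ell^\beta h^2(\ell/N)\ge1/8$. By Theorem 2.1, $R_n(F)\ge n^{-1/(\beta+\alpha)}(\log n)^{-C}$. So the last term of (3.1) is negligible, and it remains to check tameness.

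Let $\Lambda\ell/N\le z\le z_0$. For large $n$ we have $h(u)\le h(z)/4$ for all $u\le z/\Lambda$. Hellinger balls are convex. Therefore a mixture of translates of $F$ by points of $[0,z/\Lambda]$ is at distance at least $h(z)/2$ from any mixture of translates by points of $[z,z+z/\Lambda]$. Since $k_0h^2(z)\ge\Lambda(\log n)^{-C}$, fact (d) applies. For $z>z_0$ the sample mean gives the required separation. This proves (4.2).

EXAMPLE 4.3. Suppose the support of $F$ contains two points less than one unit apart. Choose a set $\{t_1+\dots+t_\beta=\text{const}\}$ with at least $N^{\beta-1}/\beta$ points. Give $m$ independent uniform values on this set, the value 0 below it and the value 1 above it. A uniform variable cannot be recovered exactly from its sum with $\varepsilon$. Hence $R_n(F)\ge1/(CN)$. For such laws the last term of (2.7) is therefore $O(R_n(F))$.

The same prior gives a lower bound of order $n^{-1/\beta}$ for squared error. For $\beta\ge2$ this is, up to logarithms, already the rate for normal errors (Han, Wang, Chatterjee and Samworth (2019)). This is why we use $L_1$ loss to distinguish among error laws.

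If $F$ has an atom at $a$, counting the observations in $[a,a+z/100]$ verifies (2.1) for small $z$ with bounded $\ell$. The remaining $z$ are covered by (2.6). Thus $r_n(F)=O(n^{-1/\beta})$ for every law with an atom.

Our last example shows that the restriction on the dimension cannot be dropped.

THEOREM 4.4. *Let $\beta=1$. For every sequence of estimators $\hat m_n$ there is a law $F$ with a continuous symmetric density on $[-1,1]$ such that, for infinitely many $n$,*
$$R_n(F)\le n^{-0.35}\qquad\text{and}\qquad\rho_n(\hat m_n,F)\ge n^{-0.34}.$$

The density contains oscillations which reveal the location of neighboring observations to someone who knows their frequencies. A random isotonic perturbation hides them from anyone else. The perturbation is modeled on the unpredictable paths of Benjamini, Pemantle and Peres (1998), which Arias-Castro, Candès, Helgason and Zeitouni (2008) used for detection bounds.

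PROOF. Let $f_0(y)=\cos^2(\pi y/2)$ on $[-1,1]$, so that $\sum_jf_0(y+j)=1$. Call $g$ *allowed* if it is even and continuous, has period one and mean zero, and satisfies $|g|<\frac14$. Then $f_0(1+g)$ is a symmetric density, and its reduction modulo one has density $1+g$. Write $\mathbf e(y)=e^{2\pi iy}$.

Let $M=\lceil n^{0.94}\rceil$ and $a=n^{-0.05}$. Let $D$ be a power of two within a factor two of $n^{0.435}$, and put $J=\lfloor M/D\rfloor$. Let $\mathscr N$ consist of 0 and the numbers $1,2,4,\dots$ up to $n^{0.36}$. For $0\le i<D$, choose $\omega_i$ independently and uniformly from $M+3Ji+\{0,\dots,J-1\}$.

For each $\omega$, Hoeffding's inequality on a grid of mesh $n^{-3}$ provides signs $s_i$ with $\sup_y|\sum_is_i\mathbf e(\omega_iy)|\le C(D\log n)^{1/2}$. Put
$$g_\omega(y)=2aD^{-1/2}\sum_is_i\sum_{\nu\in\mathscr N}\cos2\pi(\omega_i+\nu)y.$$
Its positive frequencies are distinct and lie in $[M,4M]$. Also $\sup|g_\omega|\to0$ uniformly in $\omega$.

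*The known law.* Suppose $F$ has density $f_0(1+g)$, where $g$ is allowed and has the same Fourier coefficients as $g_\omega$ on $[M,4M]$. We show that $\ell=\lceil n^{0.64}\rceil$ resolves $F$. By (2.6) it suffices to treat $\ell/n\le z\le C\ell^{-1/2}$.

Choose $\nu\in\mathscr N$ with $\frac14\le\nu z\le\frac12$. For neighboring observations $X,X'$ with locations $\theta,\theta'$, consider
$$\sum_i\mathbf e\big((\omega_i+\nu)X-\omega_iX'\big).$$
By orthogonality its second absolute moment is at most $2D$. Its mean is
$$a^2\,\mathbf e(\nu\theta)\,D^{-1}\sum_i\mathbf e(\omega_i(\theta-\theta')).$$

Average the real part over $\lfloor\ell/2\rfloor$ disjoint neighboring pairs. Under either hypothesis in (2.1), the differences $|\theta-\theta'|$ sum to at most $z/100$, and $Mz/\ell\to0$. So the expectation is at least $0.9a^2$ under the first hypothesis and at most $0.1a^2$ under the second. The variance is $O(D/\ell)=o(a^4)$. Thus $\ell$ resolves $F$, and Theorem 2.1 gives $R_n(F)\le n^{-0.35}$ for large $n$, uniformly in $g$.

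*The perturbation.* Divide $\{1,\dots,n\}$ into consecutive cells $b=0,1,\dots$ of length $S=\lceil n\log^2n/M\rceil$, the last possibly shorter. For $t$ in cell $b$ put
$$W_t=V_b+\sum_{j=0}^{\log_2D}U_{j,\lfloor b/2^j\rfloor}.$$
Here $U_{j,i}$ is uniform on $[0,2^j/M]$, $V_b$ is a sum of $\lceil\log n\rceil$ variables uniform on $[0,1/M]$, and all the uniform variables are independent. Then $W_t\le3D/M$. Put
$$w_t=M^{-1}\Big(b\lceil\log n\rceil+\sum_j2^j\lfloor b/2^j\rfloor\Big).$$
The function $w+W$ is nondecreasing, and for large $n$ its values lie in $[0,\frac12]$.

Fix an allowed trigonometric polynomial $g_0$. Given $\omega$, let the errors have density $f_0(1+g_0+g_\omega)$. We claim:

(4.3) *The law of $(W_t+\varepsilon_t)_t$, averaged over $\omega$ and $W$, is within $o(1)$ in total variation of the law of a sample from $f_0(1+g_0)$.*

First replace the conditional density of $W_t+\varepsilon_t$ by $f_0(y)\{1+g_0(y)+g_\omega(y-W_t)\}$. Since $\sqrt{f_0}$ and $g_0$ are Lipschitz, the total squared Hellinger cost is $O(nD^2/M^2)=o(1)$.

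Next consider the operation which replaces each coordinate, with probability $\frac12$, by a draw from $f_0(1+2g_0)$. It maps $f_0(y)\{1+2g_\omega(y-W_t)\}$ to the density just introduced, and maps $f_0$ to $f_0(1+g_0)$. So it suffices to compare the mixture of the products $\prod_tf_0(y_t)\{1+2g_\omega(y_t-W_t)\}$ with $\prod_tf_0(y_t)$. The second moment of their likelihood ratio is
$$E\prod_t\{1+\Gamma(W_t-W'_t)\},\qquad\Gamma(u)=4\int_0^1g_\omega(y-u)g_{\omega'}(y)\,dy, \tag{4.4}$$
where primes denote independent copies. We show that (4.4) tends to one.

Let $Z$ be the number of $i$ for which $\omega_i+\mathscr N$ meets $\omega'_i+\mathscr N$. It is binomial with mean at most $CD\log^2n/J\to0$. Condition on $\omega$ and $\omega'$. The Fourier coefficients of $\Gamma$ have modulus $4a^2/D$ at the common frequencies and vanish elsewhere. Their absolute sum is at most $Ca^2\log n\le1/S$.

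Montgomery and Vaughan (1974) proved that
$$\int_I\Big|\sum_rc_r\mathbf e(k_ru)\Big|^2du\le(|I|+1/J)\sum_r|c_r|^2$$
for any interval $I$, if the $k_r$ are at least $J$ apart. Split $\Gamma$ according to the value of $\nu$ in $\pm(\omega_i+\nu)$. This gives
$$\int_I\Gamma^2\le Ca^4Z\log^2n/(JD^2)\qquad\text{when }|I|\le1/J. \tag{4.5}$$

Let $u_b=\sum_j(U_{j,\lfloor b/2^j\rfloor}-U'_{j,\lfloor b/2^j\rfloor})$. At the frequencies of $\Gamma$, the Fourier transform of the law of $V_b-V_b'$ is at most $n^{-2}$. Use $1+y\le e^y$, and then $e^y\le1+y+y^2$ for $|y|\le1$. After averaging over $V_b$ and $V'_b$, cell $b$ contributes to (4.4) a factor at most
$$(1+n^{-2})(1+\Psi(u_b)),\qquad\Psi(u)=S^2E\,\Gamma^2(u+V_b-V'_b).$$
Since $2^j/M\le1/J$, (4.5) gives, for all $y$ and $j$,
$$E\Psi(y+U_{j,i})\le2^{-j}\tau,\qquad\tau=CS^2a^4Z\log^2n/D.$$

The groups of $D$ cells with the same value of $\lfloor b/D\rfloor$ are independent. Within one group, expand $\prod_b(1+\Psi(u_b))$ as a sum over sequences $b_1<\dots<b_r$. Let $j$ be largest with $\lfloor b_{r-1}/2^j\rfloor\ne\lfloor b_r/2^j\rfloor$. The variable $U_{j,\lfloor b_r/2^j\rfloor}$ enters $u_{b_r}$ and none of the earlier factors. For given $b_{r-1}$ and $j$, there are at most $2^j$ choices of $b_r$.

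Integrating out this variable and summing over $b_r$ therefore gives a factor at most $\tau\log_2D$. The sum over $b_1$ is at most $\tau$, using $j=\log_2D$. Since $Z\le D$, we have $\tau\log_2D\le\frac12$. So the expectation for one group is at most $\exp(2\tau\log_2D)$.

There are at most $2n/(SD)$ groups, and $nSa^4\log^3n/D^2\to0$. Hence (4.4) is at most $(1+n^{-2})^nEe^Z$, which tends to one. This proves (4.3).

*The unknown law.* We may assume that the estimators take values in $[0,1]$. Cut $\{1,\dots,n\}$ into intervals of length $\lceil n^{2/3}\rceil$. On the $i$th interval put $\mu=\delta(i-1+B_i)$, where the $B_i$ are independent fair bits and $\delta=n^{-1/3}/C$. Let $m=\mu+w+W$, which belongs to $\mathscr M$.

With errors $f_0(1+g_0)$ and without $W$, changing one bit changes the law of the data by at most $\frac14$, if $C$ is large enough in terms of $g_0$. By (4.3), the change is at most $\frac14+o(1)$ in our mixture. Also $\max_tW_t=o(\delta)$. So at every point the Bayes risk is at least $\delta/8$ for large $n$. Hence for some $\omega$ the maximal risk under $f_0(1+g_0+g_\omega)$ is at least $2n^{-0.34}$.

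Finally, choose $n_1<n_2<\cdots$ and $g_1,g_2,\dots$ successively. At stage $i$ take $g_0=g_1+\dots+g_{i-1}$, and let $g_i$ be the $g_\omega$ just found for $n=n_i$. Take $n_i$ so large that the frequency ranges are disjoint and $\sup|g_i|\le2^{-i-3}n_{i-1}^{-2}$, with $n_0=1$. Let $F$ have density $f_0(1+\sum_ig_i)$. The bound for the known law holds at every $n_i$. The terms after $g_i$ change the law of a sample of size $n_i$ by at most $1/n_i$, so $\rho_{n_i}(\hat m_{n_i},F)\ge n_i^{-0.34}$. ∎

Three questions remain open. We do not know whether tameness is needed in Theorem 3.1, whether a logarithmic loss is unavoidable when $\beta=2$, or whether (2.7) can be achieved in polynomial time.
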